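# PAC Battling Bandits under Approximate Independence of Irrelevant Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

In the PAC battling-bandit problem, a learner plays $k$ out of $n$ items, sees a ranking of the top $m$, and seeks an $\epsilon$-best item with confidence $1-\delta$. In the Plackett-Luce (PL) model, Saha and Gopalan showed that this is $m$ times faster than learning from winners alone. They attributed the gain to independence of irrelevant alternatives (IIA). We ask how accurately IIA must hold for the gain to survive.

We allow any distribution over rankings whose winner probabilities satisfy IIA up to relative error $\eta$. Rank-breaking turns out to be exponentially fragile: it can select the worst item when $\eta=2^{-\Theta(1/\epsilon)}$. The learning problem is far more stable. For $k\ge 2m$, $\delta\le 1/(4k)$, and $\epsilon$ and $\eta/\epsilon$ below an absolute constant, its minimax sample complexity is

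$$\Theta\Big(\frac{n}{m^*\epsilon^2}\ln\frac1\delta\Big),\qquad m^*=\min\Big\{m,\ 1+\frac{\ln(\epsilon/\eta)}{\ln\big(1+\min\{k,\ln(1/\epsilon)\}/m\big)}\Big\}.$$

Thus $\eta\le\epsilon^{1+c}$ preserves the full $m$-fold gain, while for $\eta$ proportional to $\epsilon$ a list of length $\ln(1/\epsilon)$ is worth only a constant number of winners. The upper bound comes from an explicit position-discounted form of rank-breaking.

## 1 Introduction

The battling-bandit problem extends dueling bandits from pairs to subsets of $k$ items. Saha and Gopalan [2019] studied its PAC version in the PL model. With top-$m$ ranking feedback they proved an upper bound of $O(\frac{n}{m\epsilon^2}\ln\frac k\delta)$ rounds and a lower bound of $\Omega(\frac{n}{m\epsilon^2}\ln\frac1\delta)$. Their algorithms use *rank-breaking*, which records a win for each listed item over every item below it, and they identify IIA as the reason this works.

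IIA, however, is a statement about winners, and it does not determine the law of a ranking. Nor can data ever confirm it exactly. Suppose we know only that winner probabilities obey IIA to within a relative error $\eta$. Is rank-breaking still valid? How many of the $m$ listed positions can any algorithm use? Our contributions are as follows.

1. We show that rank-breaking needs IIA to hold with exponential accuracy. With $\eta=2^{-\Theta(1/\epsilon)}$, the only item that is not $\epsilon$-optimal can be the Condorcet winner of the rank-broken preferences (Theorem 4).

2. We prove a lower bound of $\Omega(\frac{n}{m^*\epsilon^2}\ln\frac1\delta)$ (Theorem 5). It exceeds the PL bound by a factor as large as $\Theta(\min\{m,\ln\frac1\epsilon\})$. A robust algorithm pays this price even on an exact PL instance. Once $\eta$ exceeds a constant multiple of $\epsilon$, no PAC algorithm exists (Theorem 7).

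3. We give an algorithm with sample complexity $O(\frac{n}{m^*\epsilon^2}\ln\frac k\delta)$ (Theorem 11). For $\eta\le\epsilon^{1+c}$ this extends the PL guarantee, at no cost in order, to a nonparametric class with arbitrarily dependent utilities and unbounded weight ratios.

**Related Work:** Instance-dependent bounds for the PL model appear in Chen et al. [2018] and Saha and Gopalan [2020a]. The closest work is Saha and Gopalan [2020b], which shows that IIA is not *necessary* when utilities have i.i.d. additive noise. Alovisetti et al. [2026] study ranking under log-concave noise. We ask whether IIA is *sufficient*, and assume no noise model.

Consistency of rank-breaking in correctly specified models is studied by Azari Soufiani et al. [2014]. Khetan and Oh [2016] weight the broken pairs by position to reduce variance, whereas our weights control bias. Hausman and Ruud [1987] observed that lower ranks can be less reliable in the rank-ordered logit model.

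Exact winner probabilities determine the law of the set of items ahead of a given item, by inclusion-exclusion [Block and Marschak, 1960; Falmagne, 1978]. So the case $\eta=0$ of Lemma 2 is classical in substance. With equal weights, our condition is approximate min-wise independence [Broder et al., 2000]. The bottom-$k$ guarantees of Feigenblat et al. [2011], Thorup [2013] and Wang [2026] start instead from bounded independence of hash values.

The instability behind Theorem 4 is that of the logarithmic remainder in Tauberian theory, due to Freud and Korevaar [see Korevaar, 2004]. It is also related to approximate inclusion-exclusion [Linial and Nisan, 1990]. We borrow the Blaschke-product calculation behind Müntz-Legendre polynomials [Borwein et al., 1994] and the anchor-and-prune idea of Falahatgar et al. [2017]. We know of no earlier sample complexity bounds for top-$m$ feedback under approximate IIA.

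## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\theta(A)=\sum_{i\in A}\theta_i$, with $0^0=1$. Implied constants are absolute, and $c_0>0$ is a sufficiently small absolute constant. For an integer $J\ge1$, let
$$Q_J(y)=\Pr(\mathrm{Bin}(2J,y)\ge J)=\sum_{j=J}^{2J}q_jy^j .$$
The binomial theorem, a union bound and symmetry give, for $y\in[0,1]$,
$$\sum_j|q_j|\le 9^J,\quad Q_J(y)\le(4y)^J,\quad 1-Q_J(y)\le(4(1-y))^J,\quad Q_J(y)\ge\tfrac12\ \text{ if } y\ge\tfrac12. \tag{1}$$

### 2.1 Ranking Models and Plackett-Luce (PL)

A *ranking model* $\nu$ is any distribution over permutations of $[n]$. For $i\in A\subseteq[n]$, let $\Pr(i|A)$ be the probability that $i$ comes first among $A$, and put $p_{ij}=\Pr(i|\{i,j\})$.

The model $\mathrm{PL}(\theta)$ gives item $i$ an independent exponential clock of rate $\theta_i$ and ranks the items in the order their clocks ring. It satisfies $\Pr(i|A)=\theta_i/\theta(A)$.

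### 2.2 Approximate Independence of Irrelevant Alternatives

**Definition 1 ($\eta$-IIA).** A ranking model is *$\eta$-IIA* if there are weights $\theta_i>0$ such that
$$\Big|\Pr(i|A)-\frac{\theta_i}{\theta(A)}\Big|\le\eta\,\frac{\theta_i}{\theta(A)}\qquad\text{for all } i\in A\subseteq[n].$$

This holds, with $\theta_i=\Pr(i|[n])$, whenever each odds ratio $\Pr(i|A)/\Pr(j|A)$ varies with $A$ by a factor of at most $1+\eta$. We write $\pi_{ij}=\theta_i/(\theta_i+\theta_j)$.

Fix a set $S$ and distinct $i,j\in S$. Let $R_{ij}$ be the number of items of $S$ ranked ahead of both. Define
$$u(r)=\Pr(R_{ij}=r),\qquad f(r)=\Pr(R_{ij}=r,\ i\text{ is ahead of }j).$$
Let $u_0$ be the law of $R_{ij}$ under $\mathrm{PL}(\theta)$, and let $U_0(z)=\sum_ru_0(r)z^r$.

**Lemma 2 (Geometric discounts are safe).** *In an $\eta$-IIA model, each of the sequences $e=f-\pi_{ij}u_0$ and $e=u-u_0$ satisfies*
$$\Big|\sum_re(r)z^r\Big|\le\eta\,U_0(z)\qquad\text{for all }z\in[0,1].$$

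*Proof.* Form $T$ by keeping each item of $S\setminus\{i,j\}$ independently with probability $1-z$. Item $i$ is first in $T\cup\{i,j\}$ exactly when it is ahead of $j$ and $T$ misses the $R_{ij}$ items ahead of both. Hence $\sum_rf(r)z^r=\mathbf E_T\Pr(i|T\cup\{i,j\})$.

Under $\mathrm{PL}(\theta)$ this expectation equals $\pi_{ij}U_0(z)$. By Definition 1, under $\nu$ it differs from that value by at most $\eta\pi_{ij}U_0(z)$. Adding the same statement for $j$ gives the claim for $u$. ∎

**Remark 1.** For $\eta=0$, comparing coefficients gives $f=\pi_{ij}u$. So exact IIA does justify rank-breaking, whether or not the model is PL. For $\eta>0$, comparing coefficients is unstable.

Our hard instances alter a single clock. Suppose $e^{-t}+h(t)$ is a probability density on $(0,\infty)$. Let $\nu[a,h]$ be the model with independent clocks in which item $a$ has this density and every other clock is $\mathrm{Exp}(1)$. Write $H(s)=\int_0^\infty h(t)e^{-st}dt$. The PL model with $\theta_a=\lambda$ and all other weights $1$ corresponds to
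$$\psi_\lambda(t)=\lambda e^{-\lambda t}-e^{-t},\qquad \Psi_\lambda(s)=\frac{\lambda}{s+\lambda}-\frac1{s+1}.$$

**Lemma 3 (One-clock models).**

*(a) In $\nu[a,h]$ we have $p_{aj}=\frac12+H(1)$ for $j\neq a$. If $\lambda\in[\frac12,2]$ and $|H(s)-\Psi_\lambda(s)|\le\eta/(4s)$ for all integers $s\ge1$, then the model is $\eta$-IIA.*

*(b) In a $k$-set containing $a$, exactly $r$ items precede $a$ with probability $(1+\Gamma_r(H))/k$. Here, with $\rho_r(t)=\binom{k-1}{r}(1-e^{-t})^re^{-(k-1-r)t}$,*
$$\Gamma_r(H)=k\int_0^\infty h\rho_r\,dt=k\binom{k-1}{r}\sum_{i=0}^r(-1)^i\binom ri H(k-1-r+i). \tag{2}$$
*Given $r$, the other items are in uniformly random order.*

*Proof.* Item $a$ beats $s$ given items with probability $\frac1{s+1}+H(s)$, and those items share the remaining probability equally. The errors relative to PL are therefore at most $\frac{\eta}{4s}\le\frac{\eta\lambda}{s+\lambda}$ for $a$, and at most $\frac{\eta}{4s^2}\le\frac{\eta}{s+\lambda}$ for each other item. Sets without $a$ have no error. This proves (a). For (b), condition on the clock of $a$ and use exchangeability of the others. ∎

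## 3 Problem Setup

### 3.1 Feedback model

Let $n\ge k\ge2$ and $1\le m\le k$. In each round the learner plays a set $S$ of exactly $k$ distinct items. A fresh permutation is drawn from $\nu$, and the first $m$ items of $S$ are revealed in order. This is *top-$m$ ranking (TR) feedback*. It shows whether $R_{ij}<m$. If so, it also shows $R_{ij}$ and which of $i,j$ is ahead.

### 3.2 Performance Objective

An item $i$ is *$\epsilon$-optimal* if $p_{ij}>\frac12-\epsilon$ for all $j\ne i$. In a PL model this agrees with the definition of Saha and Gopalan [2019].

An algorithm, which may know $\eta$, is *$(\epsilon,\delta,\eta)$-PAC* if on every $\eta$-IIA model it stops almost surely and returns an $\epsilon$-optimal item with probability at least $1-\delta$. Its *sample complexity* is its expected number of rounds.

Throughout, with $N=\infty$ when $\eta=0$, we use
$$L=\ln\frac1\epsilon,\qquad N=\ln\frac\epsilon\eta,\qquad K=\frac{\min\{k,L\}}{m},\qquad m^*=\min\Big\{m,\,1+\frac{N}{\ln(1+K)}\Big\}.$$

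## 4 Analysis of Rank-Breaking

When $S$ is played repeatedly, the rank-breaking estimate of $p_{ij}$ converges to
$$\tilde p_{ij}=\Pr(i\text{ is ahead of }j\mid R_{ij}<m).$$

**Theorem 4 (Rank-breaking is exponentially fragile).** *Let $J$ be an odd positive integer, $\epsilon=1/(512J)$, $m\ge256J^2$ and $n\ge k\ge16m$. There are a $2^{-J}$-IIA model and an item $a$ such that, for every $j\ne a$ and every $k$-set containing $a$ and $j$,*
$$p_{aj}\le\tfrac12-\epsilon\qquad\text{and}\qquad\tilde p_{aj}\ge\tfrac12+2\epsilon .$$

*Proof (sketch).* Add a high-order finite difference to the density of one clock. Its Laplace transform is exponentially small, so winner probabilities barely move. Its integral up to the time of the $m$-th arrival is not small, and rank-breaking measures this integral. The complete proof is in Appendix A. ∎

**Remark 2.** Take $n=k$ in this model. The TR version of *Divide-and-Battle* [Saha and Gopalan, 2019] then returns $a$ with probability tending to $1$ as $\delta\to0$. Yet $a$ is the only wrong answer.

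## 5 Analysis with Top Ranking (TR) Feedback

### 5.1 Lower Bounds

**Theorem 5 (Lower bound on sample complexity).** *Let $n\ge k\ge2m$, $\epsilon\le c_0$, $0\le\eta\le c_0\epsilon$ and $\delta<\frac14$. On the PL model with equal weights, every $(\epsilon,\delta,\eta)$-PAC algorithm has sample complexity $\Omega\big(\frac{n}{m^*\epsilon^2}\ln\frac1{4\delta}\big)$.*

*Proof (sketch).* In a PL model, an advantage of order $\epsilon$ shows throughout the top of the list. The slack $\eta$ lets us confine it, in effect, to $O(m^*)$ positions:

**Lemma 6 (Hiding an advantage).** *Under the hypotheses of Theorem 5, there is an $h$ such that $\nu[a,h]$ is $\eta$-IIA, $a$ is its only $\epsilon$-optimal item, and*
$$\max_{r<m}|\Gamma_r(H)|=O(\epsilon),\qquad\sum_{r<m}|\Gamma_r(H)|=O(\epsilon m^*).$$

A change of measure then gives the theorem. The complete proofs are in Appendices B.1 and B.2. ∎

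**Theorem 7 (Limit of learnability).** *There is an absolute constant $C_0$ with the following property. If $n\ge k\ge\max\{2m,3\}$, $\epsilon\le c_0$, $\eta\ge C_0\epsilon$ and $\delta<1-\frac1n$, then no $(\epsilon,\delta,\eta)$-PAC algorithm exists.*

The proof is in Appendix B.3.

### 5.2 Algorithm

**Principles of algorithm design.** Rank-breaking gives the comparison of $i$ and $j$ the weight $\mathbf 1(R_{ij}<m)$, and this sharp cutoff causes the bias. By Lemma 2, the weight $z^{R_{ij}}$ is safe, and so is any signed mixture of such weights with small total mass. We therefore look for a mixture that stays large for as long as possible and is negligible beyond the end of the list.

Put $\alpha=\epsilon/10$ and $\gamma=\alpha/320$.

**Definition 8 (Discount).** A function $w:\{0,1,\dots\}\to[0,1]$ is a *discount of depth $d$* if $w(r)\ge\frac12$ for $r<d$, $w(r)=0$ for $r\ge m$, and the following holds with $\zeta=2^{-1/(2d)}$. There is a signed measure $\mu$ on $[0,\zeta]$, with total variation $\|\mu\|$ and moments $v(r)=\int z^rd\mu$, such that
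$$\eta\|\mu\|\le\gamma,\qquad v(r)=w(r)\ \text{ for } r<m,\qquad |v(r)|\le\gamma\zeta^r\ \text{ for } m\le r\le k .$$

**Lemma 9 (Deep discounts exist).** *If $\epsilon\le c_0$ and $\eta\le c_0\epsilon$, there is an explicit discount of depth $d=\Omega(m^*)$.*

Fix this discount, which is constructed in Appendix C.1.

---

**Algorithm 1: Discounted-Battle$(S,\delta')$**

1. Play $S$ for $t=\lceil\frac{500k}{d\alpha^2}\ln\frac{4k^2}{\delta'}\rceil$ rounds.
2. For $i\ne j$ in $S$, summing over these rounds, set
$$\hat p_{ij}=\frac{\sum w(R_{ij})\mathbf 1(i\text{ is ahead of }j)}{\sum w(R_{ij})}.$$
Set $\hat p_{ij}=\frac12$ if $i=j$ or the denominator is zero.
3. Return $\hat p$ and a *champion* $c\in\arg\max_{i\in S}\min_{j\in S}\hat p_{ij}$.

---

Call a battle *accurate* if $|\hat p_{ij}-\pi_{ij}|\le\alpha$ for all $i,j\in S$ with $\theta_i+\theta_j\ge\frac12\max_{l\in S}\theta_l$.

**Lemma 10 (Deviations of discounted estimates).** *In an $\eta$-IIA model, Discounted-Battle$(S,\delta')$ is accurate with probability at least $1-\delta'$.*

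The bias does not shrink with more samples, so it could accumulate over the levels of a knockout tournament. We use instead the running winner of *Trace-the-Best* [Saha and Gopalan, 2019], together with a screening step.

Partition $[n]$ into $G=\lceil n/(k-1)\rceil$ groups, all but at most one of size $k-1$. To *battle $x$ against a group* means to run Algorithm 1 on their union, padded arbitrarily to size $k$.

---

**Algorithm 2: Anchor-and-Trace**

*Subroutine* Trace$(x,\mathcal G)$: for each group in $\mathcal G$ in turn, battle $x$ against it with $\delta'=\delta/(4G)$, and set $x\leftarrow c$ if $\hat p_{cx}>\frac12+\alpha$. Return $x$.

1. Sample $\lceil\sqrt G\rceil$ distinct groups uniformly at random. Run Trace on them from any item, and call the result $a$.
2. For each of the $G$ groups, and for $\ell=1,\dots,\lceil\log_2 2G\rceil$, battle $a$ against the group with $\delta'=\delta/2^{\ell+1}$. As soon as $\hat p_{ca}\le\frac12+5\alpha$, discard the group and move to the next.
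3. Output Trace$(a,\text{ the groups not discarded})$.

---

**Theorem 11 (Anchor-and-Trace: correctness and sample complexity).** *Let $1\le m\le k\le n$, $\epsilon\le c_0$ and $0\le\eta\le c_0\epsilon$. Algorithm 2 is $(\epsilon,\delta,\eta)$-PAC, with sample complexity $O\big(\frac{n}{m^*\epsilon^2}\ln\frac k\delta\big)$ on every $\eta$-IIA model.*

*Proof (sketch).* In accurate battles the running winner never loses weight, so errors do not accumulate. In expectation only $O(\sqrt G)$ groups can clearly beat the anchor $a$, and the rest are discarded after $O(1)$ battles. The complete proof is in Appendix C. ∎

**Corollary 12 (Minimax rate).** *Under the hypotheses of Theorem 5, if $\delta\le1/(4k)$, the minimax sample complexity over $\eta$-IIA models is $\Theta\big(\frac{n}{m^*\epsilon^2}\ln\frac1\delta\big)$.*

**Remark 3.** If $\eta\le\epsilon^{1+c}$ with $0<c\le1$, then $m^*\ge cm$. If $\eta=c_0\epsilon$, then $m^*=\Theta(1+m/\ln\frac1\epsilon)$.

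**Remark 4.** Some condition like $k\ge2m$ is needed in Theorem 5. If $k=m$, every pair in $S$ is compared in every round, so plain frequencies are accurate after $O(\epsilon^{-2}\ln\frac k{\delta'})$ rounds. With these estimates Algorithm 2 keeps the full $m$-fold gain.

Consequently, offering more items can hurt. For $m=\lceil\ln\frac1\epsilon\rceil$, $\eta=c_0\epsilon$ and small $\delta$, raising $k$ from $m$ to $2m$ multiplies the sample complexity by $\Omega(m)$. In the PL model it changes only by a constant factor.

## 6 Conclusion and Future Directions

Approximate IIA is enough for the $m$-fold gain from ranked feedback, provided its error is polynomially smaller than $\epsilon$ and comparisons are discounted by position. As the error approaches $\epsilon$, the useful length of the list falls from $m$ to $m^*$, for every algorithm.

**Future Directions.** Our bounds are not matched for $m<k<2m$, and they differ by a factor of up to $\ln k$ at moderate confidence. We have not optimized constants or located the threshold between $c_0\epsilon$ and $C_0\epsilon$. It would also be interesting to know whether $m^*$ governs regret minimization and the recovery of a full ranking.

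## References

- D. Alovisetti, M. Mussi and A. M. Metelli. Learning a ranking from human feedback in log-concave random utility models. arXiv:2610.07973, 2026.
- H. Azari Soufiani, D. Parkes and L. Xia. Computing parametric ranking models via rank-breaking. *ICML*, 2014.
- H. D. Block and J. Marschak. Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*, 1960.
- P. Borwein, T. Erdélyi and J. Zhang. Müntz systems and orthogonal Müntz-Legendre polynomials. *Trans. AMS*, 1994.
- A. Broder, M. Charikar, A. Frieze and M. Mitzenmacher. Min-wise independent permutations. *JCSS*, 2000.
- X. Chen, Y. Li and J. Mao. A nearly instance optimal algorithm for top-k ranking under the multinomial logit model. *SODA*, 2018.
- M. Falahatgar, Y. Hao, A. Orlitsky, V. Pichapati and V. Ravindrakumar. Maxing and ranking with few assumptions. *NIPS*, 2017.
- J.-C. Falmagne. A representation theorem for finite random scale systems. *J. Math. Psychology*, 1978.
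- G. Feigenblat, E. Porat and A. Shiftan. Even better framework for min-wise based algorithms. arXiv:1102.3537, 2011.
- J. Hausman and P. Ruud. Specifying and testing econometric models for rank-ordered data. *J. Econometrics*, 1987.
- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- A. Khetan and S. Oh. Data-driven rank breaking for efficient rank aggregation. *JMLR*, 2016.
- J. Korevaar. *Tauberian Theory: A Century of Developments*. Springer, 2004.
- N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.
- A. Saha and A. Gopalan. PAC battling bandits in the Plackett-Luce model. *ALT*, 2019. arXiv:1808.04008.
- A. Saha and A. Gopalan. From PAC to instance-optimal sample complexity in the Plackett-Luce model. *ICML*, 2020a.
- A. Saha and A. Gopalan. Best-item learning in random utility models with subset choices. *AISTATS*, 2020b.
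- M. Thorup. Bottom-k and priority sampling, set similarity and subset sums with minimal independence. *STOC*, 2013.
- H. Wang. Limited independence suffices for large-k min-wise hashing. arXiv:2607.10255, 2026.

# Supplementary Material

## A Appendix for Section 4: Proof of Theorem 4

Let $Z$ be the $m$-th smallest of $k-2$ independent $\mathrm{Exp}(1)$ clocks. It is a sum of $m$ independent exponentials with rates in $[k/2,k]$. Put $t_*=\mathbf EZ$ and $\tau=t_*/J$. Then $m/k\le t_*\le\frac18$ and $\mathrm{Var}\,Z\le4t_*^2/m$, so
$$\mathbf E|Z-t_*|\le 2J\tau/\sqrt m\le\tau/8 .$$

**The model.** Choose $\lambda\in[\frac12,1]$ so that $\pi:=\frac{\lambda}{1+\lambda}=\frac12-2\epsilon$. Define
$$\xi(t)=\frac{(-1)^l\binom{2J}{l}}{4\binom{2J}{J}}\quad\text{for } t\in[l\tau,(l+1)\tau),\ 0\le l\le2J,$$
and $\xi=0$ elsewhere. Then $|\xi|\le\frac14$ and $\int\xi=0$. The support of $\xi$ lies in $[0,\frac38]$, where $\lambda e^{-\lambda t}>\frac14$. So $\nu[a,\psi_\lambda+\xi]$ is well defined.

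The Laplace transform of $\xi$ is
$$\frac{(1-e^{-s\tau})^{2J+1}}{4s\binom{2J}{J}}\in\Big[0,\frac{2^{-J}}{4s}\Big].$$
By Lemma 3(a), the model is $2^{-J}$-IIA and $p_{aj}\le\pi+\tau^3\le\frac12-\epsilon$.

**The bias.** Let $\Xi(t)=\int_0^t\xi$, which is $\frac14$-Lipschitz. Since $\sum_{l<i}(-1)^l\binom{2J}{l}=(-1)^{i-1}\binom{2J-1}{i-1}$ and $J$ is odd, we have $|\Xi|\le\tau/8$ and $\Xi(t_*)=\tau/8$. Therefore
$$\mathbf E[\Xi(Z)e^{-Z}]\ge\frac\tau8-\frac{\mathbf E|Z-t_*|}{4}-\frac{t_*\tau}{8}\ge\frac{5\tau}{64}.$$

The event $R_{aj}<m$ says that $a$ or $j$ rings before the $m$-th of the other $k-2$ clocks. The probabilities that this happens with $a$ first, and with $j$ first, are
$$F_a=\mathbf E\int_0^Z(\lambda e^{-\lambda t}+\xi)e^{-t}dt,\qquad F_j=\mathbf E\int_0^Z(e^{-\lambda t}-\Xi)e^{-t}dt .$$
The PL terms cancel in $(1-\pi)F_a-\pi F_j$. Integrating by parts,
$$(1-\pi)F_a-\pi F_j=(1-\pi)\,\mathbf E[\Xi(Z)e^{-Z}]+\mathbf E\int_0^Z\Xi e^{-t}dt\ge\frac{5\tau}{128}-\frac{\tau}{64}=\frac{3\tau}{128}.$$
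Also $F_a+F_j\le3t_*$. Dividing gives $\tilde p_{aj}-\pi\ge\frac1{128J}=4\epsilon$. ∎

## B Appendix for Section 5.1

### B.1 Proof of Lemma 6

Put $\lambda=1+8\epsilon$, $\psi=\psi_\lambda$ and $\Psi=\Psi_\lambda$. We construct $h$ so that $e^{-t}+h$ is a density, the two bounds on $\Gamma_r$ hold, and
$$|H(s)-\Psi(s)|\le\eta/(4s)\qquad\text{for } s\ge1. \tag{3}$$
By Lemma 3(a), the model is then $\eta$-IIA and $p_{aj}\ge\frac12+\frac{2\epsilon}{1+4\epsilon}-\frac\eta4\ge\frac12+\epsilon$. So only $a$ is $\epsilon$-optimal.

Differentiating in $\lambda$ gives $|\psi(t)|\le8\epsilon(1+t)e^{-t}\le8\epsilon$. The function $ke^{-t}\rho_r(t)$ is the density of the $(r+1)$-th smallest of $k$ standard exponentials, whose mean is at most $1$ for $r<m\le k/2$. Hence
$$k\int_0^\infty|\psi|\rho_r\,dt\le16\epsilon\qquad\text{for } r<m. \tag{4}$$
In particular, **$h=\psi$ works whenever $m^*=\Omega(m)$**. This covers $\eta=0$.

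Fix a large absolute constant $K_0$, and then take $c_0$ small. There are two cases.

#### Case 1: $K\le K_0$

The idea is to postpone most of the visible part of $\psi$ until after the list has ended.

Let $\ell=\min\{L,m\}$ and $J=\lfloor\ell/10\rfloor$. Note that $Km\le K_0\ell$. If $N>J/16$, then $N\ge\ell/170$ because $N\ge1$. In that case $m^*\ge\min\{m,N/K\}=\Omega(m)$ and we are done.

So assume $J\ge16N$, which implies $J\ge\ell/20$. Set
$$t_0=8m/k\le4,\qquad\tau=t_0/J,\qquad\kappa=16N\tau\le t_0,\qquad\varphi=\psi\,\mathbf 1_{(\kappa,t_0]} .$$
With $q_j$ the coefficients of $Q_J$, define
$$h(t)=\psi(t)-\varphi(t)+\sum_{j=J}^{2J}q_j\,\varphi(t-j\tau).$$

*Density.* We have $\int h=0$ because $\sum_jq_j=1$. At each point, $e^{-t}+\psi-\varphi$ equals $e^{-t}$ or $\lambda e^{-\lambda t}$. It is thus positive, and at least $e^{-24}$ on $[0,12]$. The shifted sum is supported in $(t_0,3t_0]\subseteq[0,12]$, and by (1) it is bounded by $8\epsilon9^J\le8\epsilon^{3/4}$. So $e^{-t}+h\ge0$.

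*Condition (3).* Taking Laplace transforms gives
$$|H(s)-\Psi(s)|\le\frac{8\epsilon}{s}\,e^{-\kappa s}\big(1-Q_J(e^{-s\tau})\big).$$
If $s\tau\le\frac18$, the last factor is at most $2^{-J}\le e^{-2N}$ by (1). Otherwise $e^{-\kappa s}\le e^{-2N}$. Since $\epsilon e^{-2N}\le c_0\eta$, condition (3) follows.

*Positions.* The function $h$ equals $\psi$ on $[0,\kappa]$ and vanishes on $(\kappa,t_0]$. Beyond $t_0$ it is bounded by $8\epsilon(1+9^J)\le16\epsilon e^{m/4}$.

The first piece contributes at most $16\epsilon$ to each $|\Gamma_r|$, by (4). It contributes at most $8\epsilon k\kappa$ to their sum, since $\sum_r\rho_r\le1$. Moreover
$$k\kappa=128Nm/J\le\min\{8m,\ 2560K_0N/K\}=O(m^*).$$

For the last piece, $\sum_{r<m}\rho_r(t)$ is the probability that the $m$-th of $k-1$ standard clocks rings after time $t$. That ringing time is a sum of $m$ independent exponentials of rate at least $k/2$. A Chernoff bound gives $\sum_{r<m}\rho_r(t)\le2^me^{-kt/4}$. So the last piece contributes at most $16\epsilon e^{m/4}\cdot4\cdot2^me^{-2m}\le64\epsilon$ to $\sum_{r<m}|\Gamma_r|$.

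#### Case 2: $K>K_0$

By (2), the feedback depends only on $H(k-m),\dots,H(k-1)$. The idea is to make $H$ very nearly a polynomial of low degree at these points.

Let $d=\lceil16N/\ln K\rceil$. If $d>m$, then $m^*\ge m/32$ and we are done. So assume $d\le m$, which gives $d\le32m^*$.

Let $P$ be the polynomial of degree less than $d$ that interpolates $\Psi$ at $k-1,\dots,k-d$. The remainder is
$$\mathcal R=\Psi-P=F_\lambda-F_1,\qquad F_y(s)=\frac{y}{s+y}\prod_{i=1}^d\frac{k-i-s}{k-i+y}.$$
Indeed, $\frac y{s+y}-F_y(s)$ is a polynomial of degree less than $d$, and $F_y$ vanishes at the interpolation points.

For complex $s$, let $\mathrm{dist}(s)$ be its distance to $[-2,-1]$. We have
$$\partial_yF_y=F_y\cdot\Big(\frac1y-\frac1{s+y}-\sum_{i=1}^d\frac1{k-i+y}\Big).$$
For $y\in[1,2]$ and $\mathrm{dist}(s)\ge1$, the bracket has modulus at most $3$. Integrating over $y\in[1,\lambda]$ gives
$$|\mathcal R(s)|\le\frac{48\epsilon}{\mathrm{dist}(s)}\Big(\frac{2(|s-k|+m)}{k}\Big)^d\qquad\text{if }\mathrm{dist}(s)\ge1. \tag{5}$$

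Let $J=2\lfloor Km/40\rfloor$. This is even, and $4m\le Km/40\le J\le\min\{k,L\}/20$. Define
$$x=\Big(\frac{s-k}{s+k}\Big)^2,\qquad W(s)=(1-x)^J\sum_{i<2m}\binom{J+i-1}{i}x^i,\qquad H=\Psi-W\mathcal R .$$

For $x\in[0,1)$, $W$ is the probability of fewer than $2m$ successes before the $J$-th failure, in trials with success probability $x$. Therefore
$$0\le1-W\le\binom{J+2m-1}{2m}x^{2m}\le\Big(\frac{eJx}{m}\Big)^{2m},\qquad 0\le W\le4^m\frac{(1-x)^J}{(1-x/2)^J}\le4^m(1-x)^{J/2}. \tag{6}$$
The second bound uses $x^i\le4^m(x/2)^i$ for $i<2m$. The binomial coefficients in $W$ sum to at most $4^J$, so for complex $x$,
$$|W|\le\big(4|1-x|\max\{1,|x|\}\big)^J. \tag{7}$$

*Density.* Since $1-x=4sk/(s+k)^2$, the rational function $H$ vanishes at $0$ and at $\infty$. Its poles lie in $\{-1,-\lambda,-k\}$. Let $h$ be its inverse Laplace transform. Then $\int h=0$, and summing residues gives
$$e^{-t}+h(t)=\lambda\big(1-W(-\lambda)\big)e^{-\lambda t}+W(-1)e^{-t}-\frac1{2\pi \mathrm i}\oint_{|s+k|=k/2}W(s)\mathcal R(s)e^{st}ds .$$
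We bound the three terms in turn.

- At $s=-\lambda$ we have $1\le x\le1.1$, because $k\ge K_0$. So $W(-\lambda)\le\frac12$ by (7), and the first term is at least $\frac12e^{-\lambda t}$.
- The second term is nonnegative because $J$ is even.
- On the circle, $|x|\le25$. So $|W|\le2600^J$ by (7), and $|\mathcal R|\le192\epsilon6^d/k$ by (5). The third term therefore has modulus at most $96\epsilon e^{10J}e^{-kt/2}\le96\sqrt\epsilon\,e^{-kt/2}\le\frac12e^{-\lambda t}$.

Hence $e^{-t}+h\ge0$.

*Condition (3).* For $s\ge1$ we have $(s+k)/k\le4/(1-x)$. Also $m/k\le1/K$. So (5) gives
$$|H(s)-\Psi(s)|\le\frac{48\epsilon}{s}\cdot W\cdot\Big(\frac{8(\sqrt x+1/K)}{1-x}\Big)^d .$$
If $x\le K^{-1/2}$, the product of the last two factors is at most $(32K^{-1/4})^d$. If $x>K^{-1/2}$, then by (6) it is at most $64^m(1-x)^{J/4}\le(64e^{-\sqrt K/160})^m$. For large $K_0$, both bounds are at most $K^{-d/8}\le e^{-2N}$. Condition (3) follows as in Case 1.

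*Positions.* Write $H=P+(1-W)\mathcal R$, and apply the finite-difference formula (2) to each part.

For $r<d$ we have $\Gamma_r(P)=\Gamma_r(\Psi)$, which has modulus at most $16\epsilon$ by (4). For $r\ge d$ we have $\Gamma_r(P)=0$.

At $s\in\{k-m,\dots,k-1\}$ we have $x\le(m/k)^2$. So $1-W\le(\frac{em}{20k})^{2m}$ by (6), and $|\mathcal R|\le96\epsilon/k$ by (5). Since $\sum_{r<m}\binom{k-1}{r}2^r\le(2ek/m)^m$,
$$\sum_{r<m}\big|\Gamma_r\big((1-W)\mathcal R\big)\big|\le96\epsilon\Big(\frac{2ek}{m}\Big)^m\Big(\frac{em}{20k}\Big)^{2m}\le96\epsilon .$$
Thus $\max_{r<m}|\Gamma_r(H)|\le112\epsilon$ and $\sum_{r<m}|\Gamma_r(H)|\le16\epsilon d+96\epsilon=O(\epsilon m^*)$. ∎

### B.2 Proof of Theorem 5

We use Lemma 1 of Kaufmann et al. [2016], in the following form. Suppose two models have mutually absolutely continuous feedback laws $\nu_S,\nu'_S$ for every action $S$, and the algorithm stops almost surely. Let $T_S$ count the plays of $S$, and let $\mathrm{kl}$ denote binary relative entropy. Then every event $\mathcal E$ determined at the stopping time satisfies
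$$\sum_S\mathbf E_\nu[T_S]\,\mathrm{KL}(\nu_S,\nu'_S)\ge\mathrm{kl}\big(\Pr\nolimits_\nu(\mathcal E),\Pr\nolimits_{\nu'}(\mathcal E)\big).$$

Let $\nu^0$ be the PL model with equal weights, and let $\nu^a=\nu[a,h]$ with $h$ from Lemma 6. The two feedback laws agree when $a\notin S$.

When $a\in S$, Lemma 3(b) shows that their likelihood ratio depends only on the position of $a$ in the list, or on its absence. For small $c_0$ we have $|\Gamma_r|\le\frac12$ for all $r<m$. So under $\nu^a$ each position has probability at least $\frac1{2k}$, and absence has probability at least $\frac14$. Bounding KL by the chi-square divergence,
$$\mathrm{KL}(\nu^0_S,\nu^a_S)\le\frac2k\sum_{r<m}\Gamma_r^2+\frac4{k^2}\Big(\sum_{r<m}\Gamma_r\Big)^2\le\frac4k\sum_{r<m}\Gamma_r^2=O\Big(\frac{\epsilon^2m^*}{k}\Big).$$

At least $n-1$ items $a$ are returned with probability at most $\frac12$ under $\nu^0$. Each is returned with probability at least $1-\delta$ under $\nu^a$. Since $\mathrm{kl}(p,q)\ge(1-p)\ln\frac1{1-q}-\ln2$, each such $a$ satisfies
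$$O\Big(\frac{\epsilon^2m^*}{k}\Big)\sum_{S\ni a}\mathbf E_{\nu^0}[T_S]\ge\frac12\ln\frac1{4\delta}.$$
Summing over these $a$ counts each set at most $k$ times, which proves the theorem. ∎

### B.3 Proof of Theorem 7

Define
$$B(s)=\prod_{j=k-m}^{k-1}\frac{j-s}{j+s+2},\qquad H(s)=\frac{b\,s\,B(s)}{(s+2)^3},\qquad b=\frac{27\epsilon}{B(1)} .$$
Since $k-m\ge\max\{m,2\}$, we have $B(1)\ge\exp(-\frac{4m}{k-m-1})\ge e^{-8}$. Hence $b\le27e^8\epsilon$.

On the line $s=-1+\mathrm iy$ we have $|B|=1$ and $|H|=b/(1+y^2)$, and all poles lie to its left. Laplace inversion along this line gives $|h(t)|\le\frac b2e^{-t}\le e^{-t}$. Also $H(0)=0$. So $\nu[a,h]$ is well defined.

For $s\ge1$ we have $|H(s)|\le b/s$. By Lemma 3(a) with $\lambda=1$, the model is $\eta$-IIA for every $\eta\ge108e^8\epsilon$. Since $H(1)=\epsilon$, only $a$ is $\epsilon$-optimal.

Finally, $H$ vanishes at $k-m,\dots,k-1$, so $\Gamma_r(H)=0$ for all $r<m$. The $n$ models $\nu[a,h]$, $a\in[n]$, therefore produce identical feedback. On one of them the success probability is at most $1/n$. ∎

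## C Appendix for Section 5.2

### C.1 Proof of Lemma 9

For small $c_0$ we have $\eta e^{N/2}\le\gamma$ when $\eta>0$, and $e^{-2L}\le\gamma$. It therefore suffices to achieve
$$\|\mu\|\le e^{N/2},\qquad |v(r)|\le e^{-2L}\zeta^r\ \text{ for } m\le r\le k,$$
and to set $w=v\cdot\mathbf 1(r<m)$.

The unit mass at $z=0$ always gives a discount of depth $1$. We use it whenever the value of $d$ chosen below is $0$.

#### Case 1: $L\le m$

Let $J=\lfloor\min\{N,L\}/5\rfloor\ge1$ and $d=\lfloor Jm/(12L)\rfloor$. Here $K=L/m\le1$, so $m^*\le\min\{m,1+2Nm/L\}=O(\max\{1,d\})$. Take
$$v(r)=Q_J(2^{-r/d}).$$
By (1), $v$ takes values in $[0,1]$ and is at least $\frac12$ for $r<d$. It is the moment sequence of a signed measure on the points $2^{-j/d}\le\zeta$, $J\le j\le 2J$, with total variation at most $9^J\le e^{N/2}$.

For $r\ge m\ge8d$, (1) also gives
$$v(r)\zeta^{-r}\le2^{2J-Jr/(2d)}\le2^{-Jm/(4d)}\le2^{-3L}\le e^{-2L}.$$

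#### Case 2: $L>m$

Let
$$D=\min\{k,\lceil100L\rceil\}\ge m,\qquad d=\Big\lfloor\min\Big\{\frac m2,\ \frac{N}{8\ln(2eD/m)}\Big\}\Big\rfloor .$$
Here $K\ge1$ and $D/m\le101K$, so again $m^*=O(\max\{1,d\})$. Define
$$g(x)=2^x\prod_{i=1}^d\frac{x+i}{i}\prod_{i=m}^D\frac{i+x+1}{i-x},\qquad v(r)=\frac1{g(r)}\sum_{j<d}g_j\binom rj ,$$
where $g_j$ is the $j$-th forward difference of $g$ at $0$. The function $1/g$, and hence $v$, vanishes at $m,\dots,D$.

*Shape.* Every factor of $g$ has nonnegative derivatives of all orders on $[0,m)$. So $g_j\ge0$ for $j<m$. Newton's formula $g(r)=\sum_{j\le r}g_j\binom rj$ then gives $v(r)=1$ for $r<d$, and $0\le v(r)\le1$ for $r<m$.

*Total variation.* For $j<d$, let $E_j(x)=2^x\binom xj/g(x)$. This rational function vanishes at infinity and has only simple poles, all at negative integers. By partial fractions, $E_j(x)=\int_0^1z^xP_j(z)\,dz$ for some polynomial $P_j$.

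On the line $\mathrm{Re}\,x=-\frac12$ we have $|x-i|=|x+i+1|$ for every real $i$. Hence, on this line,
$$|E_j(x)|=\frac{d!}{j!\prod_{i=j+1}^d|x+i|}\le\frac{d}{|x+1|}.$$
Plancherel's theorem, after the substitution $z=e^{-t}$, gives
$$\int_0^1P_j^2\,dz=\frac1{2\pi}\int_{\mathbb R}\big|E_j(-\tfrac12+\mathrm iy)\big|^2dy\le d^2 .$$
So $\int_0^1|P_j|\le d$. Now $v(r)=\int_0^1(z/2)^r\sum_{j<d}g_jP_j(z)\,dz$ is the moment sequence of a signed measure $\mu$ on $[0,\frac12]$, with
$$\|\mu\|\le d\sum_{j<d}g_j\le d\,g(d-1)\le16^d\exp\Big(4d\sum_{i=m}^D\frac1i\Big)\le\Big(\frac{2eD}{m}\Big)^{4d}\le e^{N/2}.$$
The third inequality uses $d2^{d-1}\binom{2d-1}{d}\le16^d$, and $\frac{i+d}{i-d+1}\le1+\frac{4d}{i}$ for $i\ge m\ge2d$.

*Tail.* If $D=k$ there is nothing to check. Otherwise $D\ge100L>100m$, so $\|\mu\|\le(2eD/m)^{2m}\le e^{0.13D}$. Since $\zeta\ge2^{-1/2}$, for $r>D$ we get
$$|v(r)|\le\|\mu\|2^{-r}\le e^{0.13D}2^{-D/2}\zeta^r\le e^{-2L}\zeta^r .\qquad∎$$

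### C.2 Proof of Lemma 10

Let $\theta_{\max}=\max_{l\in S}\theta_l$. Fix distinct $i,j\in S$ with $\vartheta:=\theta_i+\theta_j\ge\theta_{\max}/2$, and put $B=\sum_rw(r)u_0(r)$.

**Step 1: the PL reference law.** We claim that
$$B\ge\frac d{4k}\qquad\text{and}\qquad U_0(\zeta)\le16B. \tag{8}$$

Under PL, $R_{ij}$ counts the clocks of $S\setminus\{i,j\}$ that ring before an independent $\mathrm{Exp}(\vartheta)$ clock. Let $u'$ be the law of this count when $\vartheta$ is replaced by $\vartheta'=\max\{\vartheta,\theta_{\max}\}\le2\vartheta$.

Swapping a heaviest item with its predecessor cannot decrease the PL probability of a permutation. So $u'$ is nonincreasing, and $V'=\sum_{r<d}u'(r)\ge d/k$. A faster clock gives a smaller count. Summing over blocks of length $d$,
$$U_0(\zeta)\le\sum_ru'(r)\zeta^r\le V'\sum_{l\ge0}2^{-l/2}\le4V'.$$

Let $Z$ be the $d$-th ringing time in $S\setminus\{i,j\}$, with $Z=\infty$ if there is none. By concavity,
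$$\sum_{r<d}u_0(r)=\mathbf E[1-e^{-\vartheta Z}]\ge\tfrac12\mathbf E[1-e^{-\vartheta'Z}]=V'/2 .$$
So $B\ge V'/4$, and (8) follows.

**Step 2: bias.** Let $e$ be either sequence in Lemma 2. Then $|e|\le u+u_0$, and Lemma 2 gives $\sum_r(u+u_0)(r)\zeta^r\le3U_0(\zeta)$. By Definition 8, Lemma 2 and (8),
$$\Big|\sum_rw(r)e(r)\Big|\le\Big|\int\sum_re(r)z^r\,d\mu\Big|+\sum_{r\ge m}|v(r)e(r)|\le(\eta\|\mu\|+3\gamma)U_0(\zeta)\le64\gamma B .$$
Put $\beta=64\gamma=\alpha/5$, $Y=w(R_{ij})$ and $X=Y\cdot\mathbf 1(i\text{ is ahead of }j)$. We have shown that
$$|\mathbf EX-\pi_{ij}B|\le\beta B,\qquad|\mathbf EY-B|\le\beta B .$$

**Step 3: fluctuations.** Both $X$ and $Y$ lie in $[0,1]$ and have variance at most $2B$. By Bernstein's inequality and (8), each sample mean deviates from its expectation by more than $\beta B$ with probability at most $2e^{-t\beta^2B/5}\le\delta'/(2k^2)$.

Take a union bound over both variables and all qualifying ordered pairs. With probability at least $1-\delta'$, every such pair satisfies
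$$|\hat p_{ij}-\pi_{ij}|=\frac{|\bar X-\pi_{ij}\bar Y|}{\bar Y}\le\frac{4\beta}{1-2\beta}\le\alpha .\qquad∎$$

### C.3 Proof of Theorem 11

Write
$$\Delta(i,j)=\max\{\pi_{ij}-\tfrac12,0\}=\tfrac12\tanh\big(\tfrac12\max\{\ln(\theta_i/\theta_j),0\}\big).$$
Since $\tanh$ is increasing and subadditive on $[0,\infty)$, we have $\Delta(i,l)\le\Delta(i,j)+\Delta(j,l)$.

**One battle.** Consider an accurate battle with heaviest item $b$ and champion $c$. Then
$$\hat p_{cb}\ge\min_j\hat p_{cj}\ge\min_j\hat p_{bj}\ge\tfrac12-\alpha .$$
So $\Delta(b,c)\le2\alpha$. In particular $\theta_c\ge\theta_b/2$, so every estimate $\hat p_{cj}$ is within $\alpha$ of $\pi_{cj}$.

**Trace.** Suppose all battles in a run of Trace are accurate. If $c$ replaces $x$, then $\theta_c>\theta_x$. If it does not, then $\Delta(c,x)\le2\alpha$, so $\Delta(b,x)\le4\alpha$. Thus the output $x'$ is at least as heavy as the starting item, and
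$$\Delta(i,x')\le4\alpha\quad\text{for every item } i \text{ in the groups processed}. \tag{9}$$

**Correctness.** Let $i^*$ be a heaviest item of $[n]$. Steps 1 and 3 use at most $2G$ battles, each inaccurate with conditional probability at most $\delta/(4G)$. The Step 2 battles of the group containing $i^*$ have total failure probability at most $\delta/2$. So all these battles are accurate with probability at least $1-\delta$. Assume that they are.

If the group of $i^*$ survives Step 2, then (9) applies to $i^*$. If it is discarded, the discarding battle gives
$$\Delta(i^*,a)\le\Delta(i^*,c)+\Delta(c,a)\le2\alpha+6\alpha ,$$
and the output is at least as heavy as $a$. In both cases the output $I$ satisfies $p_{Ij}\ge\frac12-8\alpha-\eta>\frac12-\epsilon$ for all $j\neq I$.

**Sample complexity.** Measure cost in units of $k/(d\epsilon^2)$ rounds, so that a battle costs $O(\ln\frac k{\delta'})$. No group ever costs more than $\bar C=O(\ln(2G)\ln\frac{kG}\delta)$ over the three steps.

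Step 1 costs $O(\sqrt G\,\bar C)$. It contains an inaccurate battle with probability at most $G^{-1/2}$, so that event contributes at most $\sqrt G\,\bar C$ to the expected cost.

Call a group *weak* if it has size $k-1$, does not contain $a$, and has no item heavier than the heaviest item in the sampled groups. Order the groups by their heaviest items. The expected number ahead of the first sampled group is at most $\sqrt G$. So the groups that are not weak cost at most $(\sqrt G+2)\bar C$ in expectation.

Now suppose Step 1 is accurate. By (9), every item $i$ of a weak group has $\Delta(i,a)\le4\alpha$, so any accurate Step 2 battle discards the group. A weak group therefore reaches its $\ell$-th battle with probability at most $2^{1-\ell}$, and reaches Step 3 with probability at most $1/G$. Its expected cost in Steps 2 and 3 is $O(\ln\frac k\delta)+\bar C/G$.

The total is $O(G\ln\frac k\delta+\sqrt G\,\bar C)=O(G\ln\frac k\delta)$ units. Since $Gk\le3n$ and $d=\Omega(m^*)$, this is $O\big(\frac{n}{m^*\epsilon^2}\ln\frac k\delta\big)$ rounds. ∎
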